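# When Can Warm Starting Help Double Oracle? Near-Tight Iteration Bounds in Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Double Oracle (DO) solves a zero-sum extensive-form game through a sequence of $k$ restricted games. In the bounds of Tang et al. (2024), $k$ multiplies the cost of solving one restricted game, and warm starting is proposed to reduce this factor. We prove lower bounds for every solver, best-response frequency and warm start, provided that a traversal carries at most $n^{2-\gamma}$ bits out of each subtree of the root. Here $n$ counts infoset–action pairs, and the initial restricted game is part of the instance.

With exact best responses, reaching exploitability $\epsilon$ can require $\Omega(k/\epsilon)$ iterations and oracle calls. The halving threshold of Extensive-Form DO can require $\Omega(2^k)$, on games of size exponential in $k$. When expansions add only opening actions with no follow-up moves, the cost depends on the best-response error $\delta$. For $\delta\le\epsilon/4$ and large $k$, the optimal cost per restricted game is $\tilde\Theta(1+\delta^2/\epsilon^3)$. Our upper bounds, and hence the tightness statements, concern games in which the players do not observe each other's moves. All the hard games are of this kind.

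**Keywords:** Double Oracle, Warm Starting, Lower Bounds, Extensive-Form Games, Nash Equilibrium

## 1 Introduction

Extensive-Form Games (EFGs) model sequential decisions under imperfect information. Tabular solvers such as Counterfactual Regret Minimization (CFR; Zinkevich et al., 2007) approximate a Nash Equilibrium by traversing the game tree many times. Double Oracle (DO; McMahan et al., 2003) confines these traversals to a restricted game, which it expands with Best Responses (BRs).

Tang et al. (2024) analyze such methods in their Regret-Minimizing Double Oracle (RMDO) framework. Their Adaptive Double Oracle (AdaDO) uses $\tilde O(k|A|X^2/\epsilon^2)$ iterations, where $k$ counts restricted games, $X$ counts the infosets of the last one, and $|A|$ bounds the actions at an infoset.

Three matters remain open in that work. The optimality of AdaDO comes from minimizing an upper bound over BR frequencies, so it does not exclude faster methods. The exponential cost attributed to Extensive-Form Double Oracle (XDO) is also an upper bound. Finally, warm starting is introduced to reduce the factor $k$, but is supported only by experiments. We therefore ask:

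> ***Q: With the best solver, frequency and warm start, how many iterations must each new restricted game cost?***

Table 1 gives the answers. With arbitrary expansions, a cold start at constant frequency is already optimal up to a logarithm on our class of games. A different answer holds for *flat* expansions, in which a new action brings no new decisions with it. There a warm start reduces the amortized cost to a constant when $\delta\lesssim\epsilon^{3/2}/\sqrt{\log n}$. When $\delta$ is a constant fraction of $\epsilon$, it saves at most a logarithmic factor.

**Table 1.** Iterations plus oracle calls needed to reach exploitability $\epsilon$. Lower bounds assume subquadratic bandwidth (Definition 1). Upper bounds are for blind games (Section 2.1).

| Setting | Lower bound | Upper bound |
|---|---|---|
| Arbitrary expansions, exact BRs | $\Omega(k/\epsilon)$ | $O(k\log n/\epsilon)$ |
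| Halving threshold, exact BRs, $\epsilon=1/4$ | $\Omega(2^k)$ | $O(2^k\log n)$ |
| Flat expansions, BR error $\delta\le\epsilon/4$ | $\Omega(k+k\delta^2/\epsilon^3)$ | $O(k+k\delta^2\log n/\epsilon^3+\log^2n/\epsilon^3)$ |

## 2 Preliminaries and Related Works

### 2.1 Two-Player Extensive-Form Games

We consider zero-sum EFGs with perfect recall and payoffs in $[-1,1]$. Strategies are in sequence form, so the payoff $u(x,y)$ of Player 1 is bilinear. The game has $n$ infoset–action pairs. Write
$$\overline u(y)=\max_xu(x,y),\qquad \underline u(x)=\min_yu(x,y).$$
The **exploitability** of $(x,y)$ is $e(x,y)=\overline u(y)-\underline u(x)$. A **$\delta$-BR** is a pure strategy whose payoff against a given opponent is within $\delta$ of optimal.

We call a game **blind** if all chance moves come first and each player's decision points depend only on the chance outcome and that player's own earlier actions. Bayesian games are blind.

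### 2.2 Double Oracle Methods

A **restricted game** allows a nonempty set of actions at each infoset. As in XDO (McAleer et al., 2021), an action is allowed if some member of the population takes it there. A **window** is a maximal period with the same restricted game, and $k$ is the number of windows.

Zhang and Sandholm (2024) prove that normal-form DO can need exponentially many windows. We borrow their bigger-number game, but bound the work inside the windows.

Online DO (Dinh et al., 2022) and RMDO (Tang et al., 2023, 2024) interleave learning with expansion. Virtual DO (Wang et al., 2026) reconstructs the weights of new strategies. Under a condition on insertion costs, it reaches exploitability $O(\sqrt{k/T})$ over the discovered population after $T$ rounds, so $k$ still multiplies $1/\epsilon^2$. Hazan and Koren (2016) obtain regret guarantees from BRs to averaged play, and our algorithm also queries near a running average.

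### 2.3 Lower Bounds for Game Solving

For one matrix game, deterministic methods need $\tilde\Theta(\epsilon^{-2/3})$ matrix–vector products (Kornowski and Shamir, 2024; Karmarkar et al., 2026). Assadi et al. (2019) prove pass lower bounds for low-dimensional linear programs. These results do not address how much work can be reused along a DO run.

Our lower bounds use the pointer-chasing argument of Nisan and Wigderson (1993), in its standard information-theoretic form. We store the pointers in payoffs using the associative memory of Willshaw et al. (1969), with codes of the kind introduced by Kautz and Singleton (1964).

## 3 Lower Bounds for Double Oracle

**Definition 1 (DO method of bandwidth $M$).** Let $M\ge n\log_2n$. The method is given the tree, infosets, chance probabilities and initial restricted game, but no payoffs. It has unlimited computation, free randomness, and a record that is never erased. Each **step** is one of the following.

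- **Iteration.** The method visits children of the root in any order, each at most once. A visit appends at most $M$ bits to the record. They may depend arbitrarily on the record and on all restricted-game payoffs below that child.
- **Oracle call.** The method submits a profile of the restricted game, whose entries have a common denominator of at most $M/n$ bits. It receives a $\delta$-BR for each player, and their actions join the restricted game.
- **Output.** The method submits a profile of the restricted game and stops.

CFR, its discounted and sampled variants, and first-order methods carry $O(n)$ numbers through the root. Implemented in finite precision, they fit this definition with any frequency function. A warm start may use every table ever recorded.

Some subquadratic limit is necessary. With $n^2$ numbers per visit, one iteration could copy the whole sequence-form payoff matrix.

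Fix $\gamma\in(0,1)$, and call a method **subquadratic** if $M\le n^{2-\gamma}$. The degrees of the polynomial size bounds below depend on $\gamma$.

### 3.1 Arbitrary Frequency Schemes

**Theorem 1.** For all $K\ge1$ and $0<\epsilon\le1/100$, there is a distribution over blind games with $n=\mathrm{poly}(K/\epsilon)$ and a fixed initial restricted game, for which the following holds. With exact BRs and lexicographic tie-breaking, every run has $k\le2K-1$. Every subquadratic method outputs a profile with $e\le\epsilon$ within $K/(200\epsilon)$ steps with probability at most $1/10$.

The hard game is a ladder of $K$ numbers. The oracle reveals the next number only when the query contains the endpoint of a hidden chain of length $\Theta(1/\epsilon)$. Calling the oracle early therefore does not help.

**Proposition 2.** In every blind game with $\delta\le\epsilon/4$, a cold-started method with constant frequency and bandwidth $O(n\log(n/\epsilon))$ reaches $e\le\epsilon$ in $O(k\log n/\epsilon)$ steps.

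### 3.2 Extensive-Form Double Oracle

Call a method **halving** if its oracle call number $j=0,1,\dots$ submits a profile with exploitability at most $2^{-j}$ in the restricted game. XDO, as formulated by Tang et al. (2024) with initial threshold at most 1, is halving.

**Theorem 3.** For every odd $k\ge11$, there is a distribution over blind games with $n=2^{O(k)}$ and a fixed initial restricted game, for which the following holds. With the exact oracle of Theorem 1, every run has at most $k$ windows. Every subquadratic halving method outputs a profile with $e\le1/4$ within $2^k/800$ steps with probability at most $1/10$.

In every blind game with exact BRs, some halving method reaches $e\le1/4$ in $O(2^k\log n)$ steps.

On the hard games, Proposition 2 needs only $O(k^2)$ steps. The separation between XDO and periodic expansion is therefore real, whatever solver or warm start XDO uses. The bound is exponential in $k$, not in the size of the game.

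## 4 Double Oracle with Warm Starting and Approximate Best Responses

In Theorem 1, each new action opens a large subtree. Warm starting has a better chance when consecutive restricted games are almost identical.

**Definition 2 (Flat expansions).** Each player makes an opening move before observing anything. Every action outside the initial restricted game is an opening action after which its owner never moves again.

The initial restricted game may be large. Each expansion adds at most one row and one column to the sequence-form payoff matrix.

### 4.1 Lower Bound

**Theorem 4.** Let $K\ge1$ and $\sqrt{450}\,\epsilon^{3/2}\le\delta<\epsilon$. There is a distribution over blind games with flat expansions and $n=\mathrm{poly}(K/\epsilon)$, together with a $\delta$-BR oracle, for which the following holds. Every run has $k\le2K-1$. Every subquadratic method outputs a profile with $e\le\epsilon$ within
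$$\frac{K\delta^2}{900\,\epsilon^3}$$
steps with probability at most $1/10$.

This oracle depends on the current population. It withholds a new row whenever an existing strategy is a $\delta$-BR. For smaller $\delta$, the bound $\Omega(k)$ in Table 1 holds because every window costs a step.

### 4.2 A Matching Warm Start

**Theorem 5.** In every blind game with flat expansions, and with any $\delta$-BR oracle where $0\le\delta\le\epsilon/4$, a deterministic method of bandwidth $O(n\log(n/\epsilon))$ reaches $e\le\epsilon$ in
$$O\!\left(k\Big(1+\frac{\delta^2\log n}{\epsilon^3}\Big)+\frac{\log^2n}{\epsilon^3}\right)$$
steps.

Let $\mathcal X_0,\mathcal Y_0$ be the initial restricted strategy sets, and $\mathcal X,\mathcal Y$ the current ones. Algorithm 1 carries an anchor $(\bar x,\bar y)$ across windows and stores one payoff vector for each added action.

**Algorithm 1: Anchored Double Oracle**

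Start from any $(\bar x,\bar y)\in\mathcal X_0\times\mathcal Y_0$. For $\Gamma=2,1,\frac12,\dots$, while $\Gamma>\epsilon$, set
$$b=\Gamma/16,\qquad\tau=\delta/b,\qquad\beta=20\tau,$$
and run $\lceil2/\tau\rceil$ phases as follows.

1. Start no-regret learners on $\mathcal X_0$ and $\mathcal Y_0$ with average regret at most $b/2$ after $T=O(\log n/b^2)$ rounds.
2. For $t=1,\dots,T$, with the learners proposing $\hat x_t,\hat y_t$:
   - (a) Let $C$ be the convex hull of $\bar x$, $\hat x_t$ and Player 1's added actions. Define $D$ likewise for Player 2.
   - (b) Find $(x_t,y_t)$ with exploitability at most $b/2$ in the game with strategy sets $(1-\beta)C+\beta\mathcal X$ and $(1-\beta)D+\beta\mathcal Y$.
   - (c) Query $(1-\tau)(\bar x,\bar y)+\tau(x_t,y_t)$. If an action is added, return to (a). Otherwise accept the query and give the learners the payoff functions $u(\cdot,y_t)$ and $-u(x_t,\cdot)$.
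3. Replace the anchor by the mean of the $T$ accepted queries.

Output the final anchor.

The exponent has a simple source. A move of size $\tau\approx\delta/\epsilon$ is large enough for the oracle to notice. Letting each player deviate freely with probability $\beta\approx\tau$ keeps old actions from masking new ones at the query. The only unknown payoffs in (b) arise when both players deviate, so they have weight $\beta^2$. Solving (b) then costs about $\beta^2/\epsilon\approx\delta^2/\epsilon^3$ iterations.

## 5 Conclusion

For subquadratic methods, the product of $k$ and $1/\epsilon$ cannot be removed in general. For flat expansions of blind games, the worst-case value of warm starting is set by the oracle's accuracy, with a threshold near $\delta=\epsilon^{3/2}$.

Our bounds count iterations and oracle calls. They do not determine how many nodes a sampling method visits. We also leave open the remaining logarithm, the best additive term in Theorem 5, and tight bounds when players observe each other's moves.

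## Appendix A Game Descriptions

### A.1 Hidden Chains

The parameters are an accuracy $\theta$, a number $Z\in[10,1/\theta]$, and a large power of two $q$. Let $L$ be the largest even integer at most $Z$, and put
$$\kappa=L\theta,\qquad\lambda=\lfloor(L-1)/4\rfloor\ge(Z-6)/4\ge Z/10.$$

Let $s$ be the least power of two with $\theta s\ge6\log_2q$, and let $r=\lfloor\theta q/6\rfloor$. Fix $S,R\subseteq\mathbb F_q$ of sizes $s$ and $r$. A **point** is an element of $S\times\mathbb F_q$. A **line** is a set $\{(z,\alpha z+\alpha'):z\in S\}$ with $\alpha\in R$ and $\alpha'\in\mathbb F_q$.

There are $P=rq\ge\theta q^2/12$ lines. Two lines share at most one point. Every point lies on $r$ lines, a $1/q$ fraction of them.

Draw uniformly random maps $f_2,\dots,f_L$ from lines to lines, and uniformly random lines $c_1,\dots,c_K$, all independently. For points $a,a'$, set
$$W_\ell(a,a')=\mathbf 1[\,a\in c\text{ and }a'\in f_\ell(c)\text{ for some line }c\,].$$
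A line $c$ starts the chain $c^1=c$, $c^\ell=f_\ell(c^{\ell-1})$. Its endpoint is $\phi(c)=c^L$.

Player 1 owns the odd layers in $\{1,\dots,L\}$ and Player 2 owns the even ones. For distributions $p_1,\dots,p_L$ over points, define
$$\Phi=\sum_{\ell=2}^L(-1)^{\ell+1}p_{\ell-1}^\top W_\ell\,p_\ell .$$
A player **follows** $c$ by taking $p_\ell$ uniform on $c^\ell$ at each of its layers.

### A.2 The Games

In every game, chance draws $\ell$ uniformly from $\{1,\dots,L\}$. It draws the parity first, so the root has two children. Each player then makes an opening move without observing anything.

Next, the owner of layer $\ell$ picks a point $a'$. If $\ell\ge2$, the owner of layer $\ell-1$ picks a point $a$. Each knows only its own opening move and the index of its own layer. We write $U=Lu$ for scaled expected payoffs.

**Game $G_1$.** The opening moves are numbers $i,j\in\{1,\dots,K\}$, and points are chosen one bit at a time. Put
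$$g_i=\frac12-\frac i{8K},\qquad h_j=\frac18+\frac j{8K}.$$
The payoff is $g_i/L$ if $i>j$, and $h_j/L$ if $i<j$. If $i=j$, it is $\mathbf 1[a'\in c_j]$ for $\ell=1$ and $(-1)^{\ell+1}W_\ell(a,a')$ otherwise. Equal numbers $j$ thus give $U=p_1(c_j)+\Phi$.

The initial restricted game allows number 1 and all bit actions. It is generated by two pure strategies per player, both opening with 1: one chooses 0 at every bit infoset, and the other chooses 1.

**Game $G_2$.** This is $G_1$ with payoff $g_i$ in place of $g_i/L$ when $i>j$.

**Game $G_3$.** Here $\theta=\epsilon$ and $\tau=\delta/(3\epsilon)$. An opening move is a number or the symbol $\star$. Only a player who opened with $\star$ picks a point.

| Openings | Leaf payoff | $U$ |
|---|---|---|
| $i,j$ | $3\epsilon\,\mathbf 1[i>j]$ | $3\kappa\,\mathbf 1[i>j]$ |
| $i,\star$ | $3\epsilon$ | $3\kappa$ |
| $\star,j$ | $\tau\,\mathbf 1[a'\in c_j]$ if $\ell=1$, else 0 | $\tau p_1(c_j)$ |
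| $\star,\star$ | $(-1)^{\ell+1}W_\ell(a,a')$ if $\ell\ge2$, else 0 | $\Phi$ |

Initially all actions are allowed except the numbers $2,\dots,K$, so the expansions are flat.

All three games are blind and have $n=O(Kq\log q/\theta^2)$. Only numbers can be added, so $k\le2K-1$.

The **stage** $I$ of a run is the largest number allowed to either player. A submitted profile is a **$j$-key** if Player 2 opens with $j$ with positive probability and, given that opening, $p_L(\phi(c_j))\ge\kappa$. In $G_3$, replace "opens with $j$" by "opens with $\star$".

## Appendix B Proofs

### B.1 Chains and Pointer Chasing

**Lemma 6.** With probability at least $1-1/q$, the following hold for every line $c$.

(a) If Player 2 follows $c$, then $p_1(c)+\Phi\le\kappa$.

(b) If Player 1 follows $c$, then $\Phi\ge-p_L(\phi(c))-\kappa$.

*Proof.* Fix $\ell$, a line $c$ and a point $a'$. For each $a\in c$, consider the event that some line $c'\ne c$ through $a$ has $a'\in f_\ell(c')$. Each event has probability at most $r/q\le\theta/6$. They involve disjoint sets of lines, so they are independent. With $m=\lceil\theta s\rceil$, the probability that at least $m$ occur is at most
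$$\binom sm(\theta/6)^m\le(\mathrm e/6)^m\le q^{-6}.$$
There are at most $q^5$ triples $(\ell,c,a')$. So with probability at least $1-1/q$, all of them satisfy
$$\frac1s\sum_{a\in c}W_\ell(a,a')\le\mathbf 1[a'\in f_\ell(c)]+\theta.\tag{1}$$

Suppose one player follows $c$ and the other picks a point $a$ at layer $\ell$. If $\ell\ge2$, then by (1) the point gains at most $\mathbf 1[a\in c^\ell]+\theta$ against layer $\ell-1$. If $\ell=1$, it contributes $\mathbf 1[a\in c^1]$ to $p_1(c)$. If $\ell<L$, it loses at least $\mathbf 1[a\in c^\ell]$ against layer $\ell+1$, since $W_{\ell+1}=1$ on $c^\ell\times c^{\ell+1}$.

The net gain is thus at most $\theta$ at each layer below $L$, and at most $\mathbf 1[a\in\phi(c)]+\theta$ at layer $L$. Summing over odd layers gives (a), and summing over even layers gives (b). ∎

**Lemma 7.** Alice holds the maps $f_\ell$ with $\ell$ odd, and Bob holds the rest. They run a deterministic protocol with any number of rounds. Then an independent uniform line $c^1$ is announced. They next send messages $m_2,\dots,m_L$, where $m_\ell$ comes from the party not holding $f_\ell$.

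Suppose the whole transcript has at most $N$ bits. Given the transcript and $c^1,\dots,c^{L-1}$, the expected total variation distance of $c^L$ from uniform is at most $L\sqrt{(N+L\log_2P)/P}$.

*Proof.* Let $V_1$ be the transcript before the announcement, and let $V_{\ell+1}=(V_\ell,c^\ell,m_{\ell+1})$. Let $\Delta_\ell$ be the expected distance from uniform of $c^\ell$ given $V_\ell$. Then $\Delta_1=0$.

Apart from the independent line $c^1$, each component of $V_\ell$ is determined by earlier components and one party's input. Hence the two inputs are independent given $V_\ell$. It follows that, given $V_\ell$, the pair $(c^\ell,m_{\ell+1})$ is independent of $f_{\ell+1}$.

Let $d(c,V_\ell)\in[0,1]$ be the distance from uniform of $f_{\ell+1}(c)$ given $V_\ell$. Then
$$\Delta_{\ell+1}=\mathbb E\,d(c^\ell,V_\ell)\le\Delta_\ell+\frac1P\sum_c\mathbb E\,d(c,V_\ell).$$
The values $f_{\ell+1}(c)$ are independent, so their mutual informations with $V_\ell$ sum to at most $H(V_\ell)\le N+L\log_2P$. By the inequalities of Pinsker and Jensen, the last term is at most $\sqrt{(N+L\log_2P)/P}$. Sum over $\ell$. ∎

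In $G_1$ and $G_2$ we use the exact oracle. In $G_3$ we use the following oracle at stage $I$, with lexicographic tie-breaking.

- Player 2 receives its best response among strategies that open with no number above $I$.
- Player 1 receives its best such response if this earns $U\ge3\kappa-L\delta$, or if $I=K$. Otherwise it receives the number $I+1$.

Let $E_j$ be the event that, within the first $K\lambda$ steps of the run, one of the first $\lambda$ steps of stage $j$ submits a $j$-key.

**Lemma 8.** For a suitable $q=\mathrm{poly}(K/\theta)$ with $q\ge100$, every subquadratic method has $\Pr[E_j]\le1/100$, in each game and for each $j$.

*Proof.* Fix the method's randomness and $c_1,\dots,c_{j-1}$. Alice and Bob simulate the run, with $c_j$ announced when stage $j$ begins.

Alice knows the restricted payoffs below the odd child of the root, and Bob knows those below the even child. They simulate an iteration by sending what each visit records.

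For an oracle call, each sends the contribution of its own $W_\ell$-leaves to the two payoff vectors against the query. If the query has denominator $Q$, these are $O(n)$ multiples of $1/(LQ)$ in $[-1,1]$, which take $O(M)$ bits. Every other payoff used by the oracle is determined by $c_1,\dots,c_I$. In $G_1$ and $G_2$, this is because the query gives higher numbers probability zero. In $G_3$, it is also because the oracle ignores Player 2's higher numbers. So both parties can compute the answer.

Each step therefore fits into four alternating messages of $O(M)$ bits, starting with Alice. Stop after $K\lambda$ steps in total, after $\lambda$ steps of stage $j$, or when the stage exceeds $j$, whichever comes first. Since $4\lambda\le L-1$, Lemma 7 applies after padding, with $N=O(KLM)$.

The transcript and $c_j$ determine the at most $\lambda$ profiles submitted in the simulated part of stage $j$. Any distribution over points gives a uniform line expected mass $1/q$. By Markov's inequality and Lemma 7,
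$$\Pr[E_j]\le\frac\lambda{\kappa q}+O\!\left(L\sqrt{\frac{KLM}{\theta q^2}}\right)=O\!\left(\frac{\sqrt{KM}}{\theta^2q}\right).$$
With $M\le n^{2-\gamma}$ and $n=O(Kq\log q/\theta^2)$, this is $O(K^{3/2}\theta^{-4}q^{-\gamma/2}\log q)$. A large enough polynomial $q$ makes it at most $1/100$. ∎

Call a game with its oracle **locked** if two conditions hold:

- The stage changes only from $I$ to $I+1$, and only when an $I$-key is submitted.
- Every output with $e\le\epsilon$ is a $K$-key submitted in stage $K$.

**Lemma 9.** Suppose the game is locked whenever the conclusions of Lemma 6 hold. Then a subquadratic method succeeds within $K\lambda/2$ steps with probability at most $1/10$.

*Proof.* In such a successful run on a locked game, all $K$ stages end with a key. Fewer than $K/2$ of them last more than $\lambda$ steps, so at least $K/2$ events $E_j$ occur. By Lemma 8 and Markov's inequality, this has probability at most $2/100$. Add the failure probability $1/q$ of Lemma 6. ∎

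### B.2 Lower Bounds

In the payoff calculations below, assume the conclusions of Lemma 6.

**Proof of Theorem 1.** Use $G_1$ with $\theta=\epsilon$ and $Z=1/(10\theta)$, so that $\kappa\le1/10$. Consider a profile submitted in stage $I$.

Suppose Player 2 opens with $I$ and follows $c_I$. It concedes $h_I$ to lower numbers and at most $\kappa<h_I$ to number $I$. Any number $j>I$ concedes $h_j>h_I$. Hence Player 2's BR never opens above $I$. Taking $I=K$ also shows that the scaled value of the game is at most $1/4$.

A number $i>I$ earns Player 1 exactly $g_i$, which strictly decreases in $i$. So its BR never opens above $I+1$.

Suppose the profile is not an $I$-key, and let Player 1 open with $I$ and follow $c_I$. This earns $g_I$ against lower numbers. If Player 2 uses number $I$, it earns at least $1-2\kappa>g_I$ against that opening. It therefore beats number $I+1$, and the stage does not change.

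Finally, consider an output that is not a $K$-key in stage $K$. Player 1 earns at least $g_K=3/8$ by opening with $K$ and following $c_K$. Thus $Le\ge1/8>L\epsilon$.

The game is locked, and Lemma 9 applies with $K\lambda/2\ge K/(200\epsilon)$. ∎

**Proof of Theorem 3, lower bound.** Write $k=2K-1$. Use $G_2$ with $\theta=2^{3-k}$ and $Z=1/(10\theta)$.

As above, Player 2's BR never opens above the stage, so $I$ is Player 1's largest number. Let $J\le I$ be Player 2's largest number. Since $g_i$ strictly decreases, Player 1's BR never opens above $J+1$. Hence $J\le I\le J+1$, and each call increases $I+J$ by at most one.

The value is at most $1/(4L)$, and number $K$ earns $3/8$ while $J<K$. An output with $e\le1/4$ therefore needs $J=K$.

The call that adds Player 1's number $K$ is made with $I=J=K-1$, after at least $2K-4=k-3$ earlier calls. By the halving rule, its restricted exploitability is at most $\theta<1/(8L)$.

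The scaled value of that restricted game is at most $1/4$. Against a profile that is not a $(K-1)$-key, Player 1 earns $U\ge3/8$ by opening with $K-1$ and following $c_{K-1}$. So the call submits a $(K-1)$-key.

Success within $\lambda$ steps thus implies $E_{K-1}$. Since $\lambda\ge2^k/800$, Lemmas 6 and 8 finish the proof. ∎

**Proof of Theorem 4.** Use $G_3$ with $Z=\delta^2/(45\epsilon^3)$. Then
$$3\kappa\tau=L\delta,\qquad\tau^2\ge5\kappa.$$

*The oracle returns $\delta$-BRs.* In stage $I$, every number above $I$ earns Player 1 exactly $3\kappa$. Its answer is therefore within $L\delta$ of optimal.

For Player 2, consider the strategy that opens with $I$ with probability $1/(1+\tau)$, and otherwise opens with $\star$ and follows $c_I$. It concedes at most $3\kappa\tau=L\delta$ to numbers $i\le I$. To $\star$ it concedes
$$\frac\tau{1+\tau}\big(p_1(c_I)+\Phi\big)\le\tau\kappa\le L\delta.$$
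So Player 2's answer concedes at most $L\delta$, while every number that the oracle ignores concedes at least 0. Taking $I=K$ also bounds the scaled value by $L\delta$.

*The game is locked.* Suppose a profile in stage $I$ is not an $I$-key. Let $t$ be Player 2's probability of number $I$.

- If $t\le\tau$, Player 1's number $I$ earns $3\kappa(1-t)\ge3\kappa-L\delta$.
- If $t>\tau$, opening with $\star$ and following $c_I$ earns at least $\tau t-2\kappa\ge3\kappa$, by Lemma 6(b).

In both cases the oracle keeps the stage unchanged.

The same bound applies to an output in stage $K$ that is not a $K$-key. In earlier stages, number $K$ earns $3\kappa$. All these outputs have $Le\ge3\kappa-2L\delta>L\epsilon$.

Lemma 9 applies with $K\lambda/2\ge K\delta^2/(900\epsilon^3)$. ∎

### B.3 Upper Bounds

In a blind game, a strategy $x$ and a chance outcome $\omega$ induce a distribution $x_\omega$ over at most $n$ complete action sequences. It is linear in $x$, and $u(x,y)=\mathbb E[x_\omega^\top A_\omega y_\omega]$ for matrices with entries in $[-1,1]$. Define
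$$\|x\|^2=\mathbb E\|x_\omega\|_1^2,\qquad\psi(x)=\mathbb E\sum_\sigma x_\omega(\sigma)\ln x_\omega(\sigma),$$
and likewise for $y$. Cauchy–Schwarz gives $|u(x,y)|\le\|x\|\|y\|$ for all vectors. By Pinsker's inequality, $\psi$ is 1-strongly convex on strategies. Its range is at most $\ln n$. In particular, online mirror descent has regret $O(\sqrt{T\log n})$, which supplies the learners of Algorithm 1.

*Precision.* One iteration computes the payoff vectors $u(\cdot,y)$ and $u(x,\cdot)$. With $O(\log(n/\zeta))$ bits per entry, they are accurate to $\zeta$ on every strategy. At the same precision, a strategy can be rounded from the root down to a legal query, changing each payoff by at most $\zeta$.

The arguments below pair these vectors only with strategies or differences of strategies. Rounding therefore adds $O(\zeta)$ to each exploitability, average regret and oracle error. We take $\zeta$ polynomially small in the tolerance and in $1/n$, and run solvers and learners to half their stated tolerances.

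The next lemma is Mirror Prox (Nemirovski, 2004), with the known part of the payoff handled implicitly, as in composite and sliding methods (Lan, 2016).

**Lemma 10.** In a restricted blind game, let Player 1 choose $(\mu,x)$ and Player 2 choose $(\nu,y)$, where $\mu,\nu$ lie in simplices. Let the payoff be $h+\rho\,u(x,y)$, where $\rho>0$ and $h$ is known and affine in each player's variables. Then exploitability $\xi$ can be reached in $O(1+\rho\log n/\xi)$ iterations.

*Proof.* Write $w=(x,y)$ and $z=(\mu,\nu,w)$. Let $B$ be the Bregman divergence of $\psi(x)+\psi(y)$. Let $\mathcal H$ and $\mathcal G$ be the gradient operators of $h$ and $u$, with Player 1's components negated. Then $\mathcal G$ is 1-Lipschitz for the norm $(\|x\|^2+\|y\|^2)^{1/2}$.

Start with $w$ minimizing $\psi(x)+\psi(y)$. In each round, compute $\mathcal G(w)$. Let $\hat z=(\hat\mu,\hat\nu,\hat w)$ be a saddle point of the known problem obtained by linearizing $u$ at $w$ and charging each player its part of $\rho B(\cdot,w)$. Its optimality condition gives, for all $z'=(\mu',\nu',w')$,
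$$\langle\mathcal H(\hat z),\hat z-z'\rangle+\rho\langle\mathcal G(w),\hat w-w'\rangle\le\rho\,[B(w',w)-B(w',\hat w)-B(\hat w,w)].$$

Next compute $\mathcal G(\hat w)$. Let the next iterate $w^+$ minimize $\langle\mathcal H_w(\hat z)+\rho\mathcal G(\hat w),\cdot\rangle+\rho B(\cdot,w)$, where $\mathcal H_w$ is the $w$-component of $\mathcal H$. For all $w^*$,
$$\langle\mathcal H_w(\hat z)+\rho\mathcal G(\hat w),w^+-w^*\rangle\le\rho\,[B(w^*,w)-B(w^*,w^+)-B(w^+,w)].$$

Given $z^*=(\mu^*,\nu^*,w^*)$, take $z'=(\mu^*,\nu^*,w^+)$ and add the two inequalities. Lipschitz continuity and strong convexity give
$$\langle\mathcal G(\hat w)-\mathcal G(w),\hat w-w^+\rangle\le B(\hat w,w)+B(w^+,\hat w).$$
Therefore
$$\langle\mathcal H(\hat z),\hat z-z^*\rangle+\rho\langle\mathcal G(\hat w),\hat w-w^*\rangle\le\rho\,[B(w^*,w)-B(w^*,w^+)].$$
Summing over $m$ rounds shows that the mean of the points $\hat z$ has exploitability at most $2\rho\ln n/m$. Each round uses two iterations. ∎

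**Proof of Proposition 2.** In each window, apply Lemma 10 with $h=0$, $\rho=1$ and $\xi=\epsilon/2$, and call the oracle. If no action is added, the profile has $e\le\epsilon/2+2\delta\le\epsilon$, and we output it. ∎

**Proof of Theorem 3, upper bound.** Use Lemma 10 with $\xi=2^{-j}$ before call $j$. A call with $j\ge2$ that adds no action certifies $e\le1/4$. There are at most $k+2$ calls, with total cost $O(2^k\log n)$. ∎

**Proof of Theorem 5.** If $\delta>\epsilon/320$, Proposition 2 gives the bound. A more accurate oracle is also a $\delta$-BR oracle, so we may assume
$$\frac{\epsilon^{3/2}}{320\sqrt{\log_2 n}}\le\delta\le\frac\epsilon{320}.$$
In Algorithm 1 we then have $\tau\le1/20$ and $\beta\le1$. Rounding the queries raises the oracle error to at most $3\delta/2$.

*The potential.* Let $\overline u_0$ and $\underline u_0$ be the best-response values over $\mathcal X_0$ and $\mathcal Y_0$. For a fixed $\Gamma$, define
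$$F(y)=\max\{\overline u(y),\overline u_0(y)+b\},\qquad G(x)=\min\{\underline u(x),\underline u_0(x)-b\},$$
and put $\Psi=F(\bar y)-G(\bar x)$. Then $e(\bar x,\bar y)\le\Psi\le e(\bar x,\bar y)+2b$.

Assume inductively that $e(\bar x,\bar y)\le\Gamma$ when this value of $\Gamma$ begins, so that $\Psi\le18b$. We show that a phase starting with $\Psi\le18b$ ends with
$$\Psi_{\rm new}\le(1-\tau)\Psi+4\tau b.\tag{2}$$

*One accepted query.* Put $v_t=u(x_t,y_t)$. Since $C\subseteq\mathcal X$, every member of $C$ is available in step (b), and likewise for $D$. Hence
$$u(x,y_t)\le v_t+b/2\qquad\text{for all }x\in C.\tag{3}$$
Also $v_t\le u(x_t,\bar y)+b/2\le\overline u(\bar y)+b/2$. As $e(\bar x,\bar y)\le18b$, this gives
$$u(\bar x,y_t)\ge\underline u(\bar x)\ge v_t-18b-b/2.$$
For $x\in\mathcal X_0$, the deviation $(1-\beta)\bar x+\beta x$ is available in (b), so it earns at most $v_t+b/2$. Consequently
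$$\overline u_0(y_t)\le v_t+19b/\beta.$$

Let $y_t^+=(1-\tau)\bar y+\tau y_t$. Since $\beta=20\tau$ and $1-\tau\ge19/20$,
$$\overline u_0(y_t^+)\le(1-\tau)(F(\bar y)-b)+\tau v_t+\tfrac{19}{20}b\le(1-\tau)F(\bar y)+\tau v_t.$$
By (3), each added action earns at most $(1-\tau)F(\bar y)+\tau(v_t+b/2)$ against $y_t^+$.

By flatness, $\mathcal X$ is the convex hull of $\mathcal X_0$ and the added actions. The query was accepted, so the oracle's answer lies in $\mathcal X$. Adding its error $3\delta/2=3\tau b/2$ yields
$$\overline u(y_t^+)\le(1-\tau)F(\bar y)+\tau(v_t+2b).\tag{4}$$

*One phase.* Let $\tilde v$ and $\tilde y$ be the means of the $v_t$ and $y_t$. The regret bound, together with (3) for $x=\hat x_t$, gives $\overline u_0(\tilde y)\le\tilde v+b$. The new anchor $\bar y_{\rm new}=(1-\tau)\bar y+\tau\tilde y$ therefore satisfies
$$\overline u_0(\bar y_{\rm new})+b\le(1-\tau)F(\bar y)+\tau(\tilde v+2b).$$
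By convexity and (4), the same bound holds for $\overline u(\bar y_{\rm new})$, and hence for $F(\bar y_{\rm new})$. Symmetrically,
$$G(\bar x_{\rm new})\ge(1-\tau)G(\bar x)+\tau(\tilde v-2b).$$
Subtracting proves (2), which also preserves $\Psi\le18b$. After $\lceil2/\tau\rceil$ phases,
$$e(\bar x,\bar y)\le4b+14b\exp(-2)<\Gamma/2.$$
This completes the induction, so the output has $e\le\epsilon$.

*Cost.* One iteration gives the payoff vectors of the anchor, and one gives those of the learners' proposals. When an action is added, one iteration gives its payoff vector, which also extends the opponent's stored vectors to that action.

Parametrize $C$ and $D$ by simplices. The payoff in (b) is then a known function plus $\beta^2u(x,y)$. By Lemma 10, each pass through (a)–(c) costs
$$O(1+\beta^2\log n/b)=O(1+\delta^2\log n/\epsilon^3)$$
steps.

Each rejected query opens a window, so there are fewer than $k$ of them. The number of accepted queries is
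$$\sum_\Gamma O\Big(\frac\Gamma\delta\cdot\frac{\log n}{\Gamma^2}\Big)=O\Big(\frac{\log n}{\delta\epsilon}\Big).$$
In the assumed range of $\delta$, they cost $O(\delta\log^2n/\epsilon^4)=O(\log^2n/\epsilon^3)$ in total. ∎
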